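# A Sharp 1/e Limit on Ordinal Learning of Correlated Equilibria in Many-Agent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close many agents can get to a correlated equilibrium when they know only the order of their payoffs. We consider finite games with $K$ agents and $A\ge2$ actions each. Utilities lie in $[0,1]$ and are unknown increasing functions of a grade in $\{0,\dots,L\}$, with $L\ge 2$. The first part of the paper gives a reinforcement learning algorithm that only compares an agent's own realized payoffs. Against arbitrary opponents, and for all consistent utilities at once, its long-run swap regret is at most $(1-1/d)^d<1/e$, where $d=\min\{A,L\}$, up to an excess that can be made arbitrarily small in expectation. The second part shows that this constant is optimal as $K\to\infty$. We construct games in which every joint distribution of play has regret at least $(1-1/d)^d-d/K$ in the worst case over consistent utilities. Symmetric games also approach $1/e$ as $K$, $A$ and $L$ grow. For pairwise regret, the optimal guarantee as $K\to\infty$ is $1/(A+2)$, whereas uniformly random play already guarantees $1/A$.

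## I. Introduction

People often record outcomes as grades, such as "good" and "poor" or AAA and AA, without attaching numbers to them. Namvar Gharehshiran, Hoiles and Krishnamurthy [1] invoke this observation in their study of equilibrium play in social networks. They state that their regret-based algorithm reaches the correlated $\epsilon$-equilibria for arbitrarily small $\epsilon$, and they present its ordinal character as an approximation to human behavior [1, Secs. I-A, III-D, IV].

Their algorithm orders actions by regret, but it computes the regrets by averaging numerical utilities. It is therefore natural to ask how far the result extends to agents who are ordinal throughout. If only the order of the payoffs is available, how small can $\epsilon$ be?

### A. Main Ideas and Organization

Sec. II introduces the model. The answer depends on the deviations that an agent considers. *Pairwise* regret, the measure used in [1], replaces one action by another. *Swap* regret replaces all actions at once. *External* regret compares play with a fixed action. For $A\ge 2$ actions, grades in $\{0,\dots,L\}$ with $L\ge2$, and utilities in $[0,1]$, put $d=\min\{A,L\}$ and

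$$
v_{\rm pair}=\frac1{A+2},\qquad v_{\rm ext}=v_{\rm swap}=\Big(1-\frac1d\Big)^d .\tag{1}
$$

We show that these are the best possible ordinal guarantees as the number of agents grows.

*1) Ordinal reinforcement learning.* Sec. III gives an algorithm that keeps a separate regret for every grade the agent has experienced. It needs no communication and no knowledge of the game beyond the agent's own action set. Theorem IV.1 shows that it attains (1) in the long run, up to an error that can be made arbitrarily small.

*2) Matching lower bounds.* The constants (1) come from a single agent facing a lottery. A lower bound for games does not follow from this, because correlation can tell an agent what the others will do and so remove the lottery. We construct games in which, at *every* action profile, the population as a whole fares almost as if nature were drawing the lottery. No correlation can then help (Theorem IV.2). Neither can full knowledge of the grades or any exchange of information over a network.

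In the measure of [1], the best ordinal procedure thus improves the worst-case guarantee of not learning at all only from $1/A$ to $1/(A+2)$. Homophily, modeled in [1] by symmetric games, changes little. For $A\ge3$ and $L\ge4$, symmetric games force pairwise regret $(1-3/K)/(A+15)$. Large symmetric games force external regret arbitrarily close to $1/e$.

### B. Literature

*Learning with ordinal information.* With numerical payoffs, regret matching and its reinforcement version approach the correlated equilibria [2]–[4]. Equilibria based on stochastic dominance go back to Fishburn [5]. Conitzer [6] studies the complexity of finding mediated equilibria that are exact for all utilities consistent with ordinal constraints. Barakat [7] shows that external regret is not determined by unilateral ordinal preferences, and characterizes the coarse correlated equilibria that are exactly robust to them. Liu et al. [8] prove that linear regret can be unavoidable under ranking feedback from adversarial utilities. Their positive results use random rankings whose probabilities depend on numerical utilities.

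This work shows that ordinal information can be insufficient for exact equilibrium. To our knowledge, the size of the unavoidable error has not been determined before. Our lower bounds hold in a fixed game, even when all agents cooperate.

*Methods.* The lottery behind $1/e$ is a discrete version of the worst case in the minimax-regret pricing problem of Bergemann and Schlag [9]. The constants $(1-1/d)^d$ also occur in a prophet inequality of Hill and Kertz [10]. Replacing a random draw for each agent by a function of the other agents' choices is the hat-guessing idea that Aggarwal et al. [11] used to derandomize auctions. We implement it with the rounding argument of Beck and Fiala [12]. The algorithm combines Blackwell's method [13], an exponential potential [14], and the payoff estimates of [4].

## II. Non-Cooperative Games With Ordinal Payoffs

### A. Game Model

There are $K\ge2$ agents with the common action set $\mathcal A=\{1,\dots,A\}$, where $A\ge2$. Action profiles are written $\mathbf a=(a^k,\mathbf a^{-k})$. An *ordinal game* gives agent $k$ a grade function $g^k:\mathcal A^K\to\{0,\dots,L\}$, where $L\ge2$.

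A *scale* is a strictly increasing map $f:\{0,\dots,L\}\to[0,1]$. The utility of agent $k$ is $f^k\circ g^k$ for an unknown scale $f^k$. Every finite game with utilities in $[0,1]$ has this form for some $L$.

The game is *symmetric* if each $g^k$ is the same function of $a^k$ and the multiset of the other agents' actions. Under a common scale, such a game is symmetric in the sense of [1].

**Definition II.1.** A procedure that generates random profiles $\mathbf a_1,\mathbf a_2,\dots$ is *ordinal* if their joint law depends on the utilities only through the grade functions.

An ordinal procedure may be centralized and may know every $g^k$. As in [1], the *global behavior* is the discounted empirical distribution of play. For a step size $\mu\in(0,1)$, it is

$$
\mathbf z_1=\mathbf e_{\mathbf a_1},\qquad \mathbf z_n=\mathbf z_{n-1}+\mu(\mathbf e_{\mathbf a_n}-\mathbf z_{n-1}),
$$

where $\mathbf e_{\mathbf a}$ is the point mass at $\mathbf a$.

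### B. Approximate Correlated Equilibrium

For a distribution $\pi$ on profiles and a deviation $\phi:\mathcal A\to\mathcal A$, the regret of agent $k$ is

$$
r^k(\pi;\phi,f)=\sum_{\mathbf a}\pi(\mathbf a)\Big[f\big(g^k(\phi(a^k),\mathbf a^{-k})\big)-f\big(g^k(\mathbf a)\big)\Big].
$$

We use three families $\Phi$ of deviations.

- $\Phi_{\rm pair}$ consists of the maps that change at most one action, written $i\to j$. Regret at most $\epsilon$ for all agents defines the correlated $\epsilon$-equilibria of [1, Eq. (4)].
- $\Phi_{\rm ext}$ consists of the constant maps and the identity. It corresponds to coarse correlated equilibrium.
- $\Phi_{\rm swap}$ consists of all maps.

Write $v_\Phi$ for the corresponding constant in (1), and $I(\cdot)$ for the indicator function. For $\theta\in\{1,\dots,L\}$, let $r^k(\pi;\phi,\theta)$ be the regret when $f$ is replaced by the threshold function $I(\cdot\ge\theta)$. We call $(\phi,\theta)$ a *test*.

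Every scale is a constant plus a nonnegative combination of threshold functions with total weight at most one. Every threshold function is a limit of scales. Since $\Phi$ contains the identity, the *ordinal regret* satisfies

$$
\rho^k_\Phi(\pi):=\sup_f\max_{\phi\in\Phi}r^k(\pi;\phi,f)=\max_{\phi\in\Phi,\ \theta}r^k(\pi;\phi,\theta).
$$

The smallest error that can be guaranteed in all ordinal games of a given size is

$$
\epsilon_\Phi(K,A,L)=\max_{g^1,\dots,g^K}\ \min_\pi\ \max_k\ \rho^k_\Phi(\pi).
$$

### C. One Agent Facing a Lottery

A *state* $s\in\{0,\dots,L\}^A$ lists the grade of each action. For a mixed action $p$, define

$$
G_{\phi,\theta}(p,s)=\sum_i p_i\big[I(s_{\phi(i)}\ge\theta)-I(s_i\ge\theta)\big].
$$

**Lemma II.1.** For each of the three families $\Phi$ and every distribution $q$ on states, there is a mixed action $p$ with $\mathbb E_{s\sim q}G_{\phi,\theta}(p,s)\le v_\Phi$ for all tests.

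*Proof.* See Appendix A. ∎

## III. Regret-Based Ordinal Decision Making

### A. Agents' Beliefs

We describe one agent and drop the index $k$. At time $n$ she draws $a_n$ from a mixed action $\sigma_n$ and experiences the grade $g_n$. She remembers the set $\Theta$ of grades experienced so far. Let $\Theta'$ be $\Theta$ without its lowest element.

Her belief is a vector $R_n$ indexed by $\Phi\times\Theta'$. She updates it with the estimates

$$
\hat G_n(\phi,\theta)=I(g_n\ge\theta)\left[\frac{\sum_{i:\phi(i)=a_n}\sigma_n(i)}{\sigma_n(a_n)}-1\right].\tag{2}
$$

For $\phi=(i\to j)$, this is the estimate used in [1] and [4], with the realized utility replaced by the outcome of one comparison.

### B. Threshold Regret Matching

**Algorithm 1**

*Initialization.* Choose $\Phi$, an exploration rate $\delta\in(0,1)$ and the step size $\mu$. Set $\eta=\delta/(A\sqrt\mu)$ and $\Theta=\emptyset$.

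*Step 1: Choose an action.* If $\Theta'$ is empty, let $p_n$ be uniform. Otherwise form probabilities $\lambda_n(\phi,\theta)\propto e^{\eta R_n(\phi,\theta)}$ on $\Phi\times\Theta'$, and take

$$
p_n\in\arg\min_p\ \max_{s\in\Theta^A}\ \sum_{\phi,\theta}\lambda_n(\phi,\theta)\,G_{\phi,\theta}(p,s).\tag{3}
$$

Draw $a_n$ from $\sigma_n=(1-\delta)p_n+(\delta/A)\mathbf 1$.

*Step 2: Update the regrets.* Set $R_{n+1}=R_n+\mu(\hat G_n-R_n)$.

*Step 3: Record a new grade.* If $g_n\notin\Theta$, add it to $\Theta$ and reset $R_{n+1}=0$ on the new index set. Return to Step 1.

### C. Discussion

*a) Information.* The algorithm uses only the order among the agent's own realized payoffs. She need not know $L$, the names of the grades, or the other agents' actions.

*b) Decision strategy.* A test with large regret identifies a deviation, and a scale under which that deviation pays. The linear program (3) hedges against a mixture of such tests. Different tests may use different scales, so their regrets cannot in general all be driven to zero.

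## IV. Limits on the Global Behavior

### A. What Ordinal Agents Can Achieve

**Theorem IV.1.** Suppose agent $k$ follows Algorithm 1. The other agents may play arbitrarily, provided that $\mathbf a_n^{-k}$ and $a_n^k$ are independent given the past. With $\Lambda=\ln(|\Phi|(L+1))$,

$$
\limsup_{n\to\infty}\ \mathbb E\big[\rho^k_\Phi(\mathbf z_n)-v_\Phi-\delta\big]^+\ \le\ \frac{3(\Lambda+1)A\sqrt\mu}{\delta}.
$$

*Proof.* See Appendix B. ∎

Suppose all agents follow the algorithm, and sum this bound over $k$. For small $\mu$ and large $n$, the global behavior is then with high probability a $(v_\Phi+2\delta)$-equilibrium under all scales simultaneously.

### B. What No Ordinal Procedure Can Achieve

**Definition IV.1.** An ordinal game *forces $\Phi$-regret $\beta$* if for every distribution $\pi$ there is a test with $\phi\in\Phi$ and

$$
\frac1K\sum_k r^k(\pi;\phi,\theta)\ge\beta .
$$

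Thus one deviation and one threshold expose the regret, on average over the population. A game that forces external regret $\beta$ also forces swap regret $\beta$.

**Theorem IV.2.** Let $K,A,L\ge2$ and $d=\min\{A,L\}$.

(i) Some ordinal game forces pairwise regret $(1-1/K)/(A+2)$.

(ii) Some ordinal game forces external regret $(1-1/d)^d-d/K$.

(iii) If $A\ge3$ and $L\ge4$, some symmetric game forces pairwise regret $(1-3/K)/(A+15)$.

(iv) If $K\ge L$ and $A=LK^2$, some symmetric game forces external regret $(1-1/L)^L-(L+3)/K$.

*Proof.* See Appendix C. ∎

Taking $K=L^2\to\infty$ in (iv) gives symmetric games that force external regret $1/e-o(1)$.

**Corollary IV.1.**

(a) For each of the three families, $\epsilon_\Phi(K,A,L)\le v_\Phi$, and $\epsilon_\Phi(K,A,L)\to v_\Phi$ as $K\to\infty$.

(b) Suppose a game forces $\Phi$-regret $\beta$. For every ordinal procedure and every $\beta'<\beta$, there are a common scale $f$ and a deviation $\phi\in\Phi$ such that

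$$
\limsup_{n\to\infty}\ \mathbb E\,\frac1K\sum_k r^k(\mathbf z_n;\phi,f)\ge\beta'.
$$

*Proof.* (a) Independent mixed actions of the other agents induce a distribution of the state $(g^k(i,\mathbf a^{-k}))_{i\in\mathcal A}$. The mixed actions of agent $k$ that satisfy Lemma II.1 for this distribution form a nonempty convex set. This correspondence has a closed graph. Kakutani's theorem gives a product distribution with all ordinal regrets at most $v_\Phi$. The limit follows from Theorem IV.2(i) and (ii).

(b) The distribution $\mathbb E\mathbf z_n$ does not depend on the scales, and regret is linear in the distribution. There are finitely many tests, so one test satisfies Definition IV.1 for $\pi=\mathbb E\mathbf z_n$ at infinitely many $n$. Approximate its threshold function by a scale. ∎

**Remark IV.1.** The proof of (a) shows that every ordinal game has a mixed profile that is a $(1-1/d)^d$-Nash equilibrium under all scales. By Theorem IV.2(ii), correlation does not improve on this in the worst case as $K\to\infty$.

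### C. Example With Two Agents

In the following game, each entry lists the grades of the row and column agents.

| | safe | risky |
|---|---|---|
| **safe** | (1, 1) | (1, 2) |
| **risky** | (0, 1) | (2, 0) |

Consider the tests (safe $\to$ risky, $\theta=2$) and (risky $\to$ safe, $\theta=1$) for both agents. The four regrets are exactly the four probabilities $\pi(\mathbf a)$, so one of them is at least $1/4$.

The example extends to give the exact two-agent value

$$
\epsilon_{\rm pair}(2,A,L)=\frac1{2A}.
$$

For the lower bound, add $A-2$ actions of grade 0, and test each against the safe action at $\theta=1$. When her opponent plays an added action, an agent receives grade 1 from the safe action and 0 from the risky one. At every profile, one of the $2A$ agent–test pairs gains 1 and none loses.

For the upper bound, choose one agent by a fair coin. She plays uniformly at random, and the other agent best responds to her realized action. Best responding contributes no positive regret, so every pairwise regret is at most $1/(2A)$.

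For $A\ge3$, two agents therefore do not suffice to reach $v_{\rm pair}$.

## V. Summary

In games with many agents, the best ordinal guarantee is $(1-1/d)^d$ for swap and external regret, and $1/(A+2)$ for pairwise regret. An agent can attain these values to any accuracy by comparing her own payoffs. No exchange of ordinal information improves them in the worst case, and large symmetric games still approach $1/e$. The arbitrarily small $\epsilon$ of [1] thus requires numerical information about the utilities. We have not determined the exact swap regret value for a fixed number of agents and general $A$ and $L$, or the exact values for symmetric games with a fixed number of actions.

## Appendix A: Proof of Lemma II.1

Put $S_i(\theta)=q(s_i\ge\theta)$ and $S^*(\theta)=\max_iS_i(\theta)$. These functions are nonincreasing, and

$$
\mathbb E_qG_{\phi,\theta}(p,s)=\sum_ip_i\,[S_{\phi(i)}(\theta)-S_i(\theta)].\tag{4}
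$$

*Step 1: Pairwise regret.* Let $\Delta_i=\max_\theta[S^*(\theta)-S_i(\theta)]\in[0,1]$. For $\phi=(i\to j)$, (4) is at most $p_i\Delta_i$. If some $\Delta_i$ is zero, play $i$. Otherwise take $p_i\propto1/\Delta_i$, which gives regret at most $1/\sum_i\Delta_i^{-1}$.

It suffices to find $i\ne j$ with $\Delta_i+\Delta_j\le1$. Then $\Delta_i^{-1}+\Delta_j^{-1}\ge4$, and so $\sum_l\Delta_l^{-1}\ge A+2$.

Choose a maximizing action at each threshold. Split $1,\dots,L$ into maximal runs on which the choice is constant, and call the choices $i_1,\dots,i_m$. We have $m\ge2$ because no $\Delta_i$ is zero. For $2\le r\le m$, let $t_r$ be the value of $S^*$ at the start of run $r$. Put $t_1=1$ and $t_{m+1}=0$.

Before run $r$ we have $S_{i_r}\ge t_r$, and after it we have $S^*\le t_{r+1}$. Hence

$$
\Delta_{i_r}\le\max\{1-t_r,\ t_{r+1}\}.
$$

Let $r$ be the largest index in $\{2,\dots,m\}$ with $t_{r-1}+t_r\ge1$. It exists because $t_1=1$, and it satisfies $t_r+t_{r+1}\le1$. Therefore $\Delta_{i_{r-1}}\le t_r$ and $\Delta_{i_r}\le1-t_r$, as required.

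*Step 2: An area inequality.* A *staircase* is the region under a nonincreasing step function from $[0,1]$ to $[0,1]$.

**Lemma A.1.** If $d\ge2$ staircases each have area at most $V$, their union has area at most $V+(1-1/d)^d$.

*Proof.* We may assume $0<V<1$. Write $Q(x,y)=[0,x]\times[0,y]$, and call the staircases $D_1,\dots,D_d$.

We first simplify them without decreasing the area of the union. Fix a common set of breakpoints containing 0 and 1. Each step function is a probability mixture of the indicators of the intervals $[0,x]$, with $x$ a breakpoint. The mixtures of area at most $V$ form a simplex cut by one half-space, so the vertices of this set have at most two nonzero weights. The area of the union is convex in each step function. Treating one staircase at a time, we may assume

$$
D_i=Q(a_i,1)\cup Q(b_i,c_i),\qquad a_i\le b_i .
$$

Number the staircases so that $a_1$ is largest. Removing $Q(a_i,1)$ for $i\ge2$ leaves the union unchanged, so we may take $D_2,\dots,D_d$ to be rectangles.

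Now fix $c_1$. Horizontal slicing shows that the area of the union is convex in $(a_1,b_1)$. This pair ranges over the triangle $0\le a_1\le b_1\le1$ cut by one half-plane. Every vertex satisfies $a_1=0$, $a_1=b_1$ or $b_1=1$. So either $D_1$ is also a rectangle, or

$$
D_1=Q(a,1)\cup Q(1,c),\qquad a+c-ac\le V.\tag{5}
$$

Enlarge each rectangle to area $V$. Its width and height then lie in $[V,1]$. The union of $m$ such rectangles, with widths $x_1\le\dots\le x_m$, has area

$$
V+V\sum_{j=2}^m\Big(1-\frac{x_{j-1}}{x_j}\Big).
$$

If all the staircases are rectangles, then $m=d$, and the $d-1$ ratios $x_{j-1}/x_j$ have product at least $V$.

In case (5), $m=d-1$. Put $x=x_m$ and $y=V/x_1$. Since $a,c\le V$, the set $D_1$ adds area at most $a(1-y)+c(1-x)$. Using $x\ge a$ and $y\ge c$,

$$
\begin{aligned}
(a+c-ac)(1-xy)-a(1-y)-c(1-x)&=ay(1-x)+cx(1-y)-ac(1-xy)\\
&\ge ac(1-x)(1-y)\ \ge\ 0 .
\end{aligned}
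$$

The added area is thus at most $V(1-xy)$. Count $xy$ as one more ratio. We again have $d-1$ ratios, and their product is $V$.

In both cases, put $t=V^{1/(d-1)}$. By the inequality of arithmetic and geometric means, the area of the union exceeds $V$ by at most $(d-1)t^{d-1}(1-t)$. This is largest at $t=1-1/d$, where it equals $(1-1/d)^d$. ∎

*Step 3: Swap and external regret.* For every $\phi$, (4) is at most $S^*(\theta)-\sum_ip_iS_i(\theta)$. By the minimax theorem,

$$
\min_p\max_\theta\Big[S^*(\theta)-\sum_ip_iS_i(\theta)\Big]=\max_w\Big[\sum_\theta w_\theta S^*(\theta)-\max_i\sum_\theta w_\theta S_i(\theta)\Big],
$$

where $w$ ranges over distributions on thresholds.

Divide $[0,1]$ into consecutive intervals of lengths $w_1,\dots,w_L$. Each $S_i$ then defines a staircase. The bracket on the right is the area of their union minus the largest individual area $V$.

If $d=A$, apply Lemma A.1 directly. If $d=L$, write the union as that of the $L$ rectangles $Q(w_1+\dots+w_\theta,S^*(\theta))$. Each lies in one of the staircases and so has area at most $V$. Apply Lemma A.1 to these rectangles. ∎

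## Appendix B: Proof of Theorem IV.1

Put $B=A/\delta$ and $c=v_\Phi+\delta$, so that $\eta=1/(B\sqrt\mu)$. Let $s_n=(g^k(i,\mathbf a_n^{-k}))_{i\in\mathcal A}$ be the state at time $n$. Let $\mathbb E_n$ denote expectation given the past and $s_n$. For the analysis, use (2) to define $\hat G_n$ on all of $\Phi\times\{0,\dots,L\}$. Then

$$
\mathbb E_n\hat G_n(\phi,\theta)=G_{\phi,\theta}(\sigma_n,s_n),\qquad -1\le\hat G_n(\phi,\theta)\le B-1.
$$

The entries of $R_n$ lie in the same interval.

*Step 1: One period.* Suppose $\Theta'\ne\emptyset$. By Lemma II.1 and the minimax theorem, the value of (3) is at most $v_\Phi$.

Replace each entry of $s_n$ by the largest element of $\Theta$ not exceeding it, or by $\min\Theta$ if there is none. This gives a state in $\Theta^A$ and changes no comparison with a threshold in $\Theta'$. Since $G\le1$, it follows that

$$
\sum_{\phi,\theta}\lambda_n(\phi,\theta)\,\mathbb E_n\hat G_n(\phi,\theta)\le c.\tag{6}
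$$

*Step 2: The potential.* Append to both $R_n$ and $\hat G_n$ one coordinate that always equals $c$. The extended vector $R_n$ has at most $e^\Lambda$ coordinates. Let $\Psi(x)=\eta^{-1}\ln\sum_je^{\eta x_j}$, and let $\Psi_n$ be its value at the extended $R_n$. Then $\Psi_n$ is at least $c$ and at least every entry of $R_n$.

The gradient of $\Psi$ is a probability vector. Its entropy is at most $\Lambda$, and the Hessian quadratic form is $\eta$ times a variance under it. Hence

$$
\langle\nabla\Psi(x),x\rangle\ge\Psi(x)-\frac\Lambda\eta,\qquad
\Psi(x+h)\le\Psi(x)+\langle\nabla\Psi(x),h\rangle+\frac\eta2\|h\|_\infty^2 .
$$

At $R_n$, the gradient is a mixture of $\lambda_n$ and the point mass at the extra coordinate. By (6), its inner product with $\mathbb E_n\hat G_n$ is at most $c$. This also holds when $\Theta'$ is empty.

The update has norm at most $\mu B$, and a reset raises the potential by at most $\Lambda/\eta$. Therefore

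$$
\mathbb E\Psi_{n+1}\le(1-\mu)\mathbb E\Psi_n+\mu\Big(c+\frac{\Lambda+1/2}{\eta}\Big)+\frac\Lambda\eta\,P(\text{reset at }n).
$$

There are at most $L+1$ resets, so the last probability tends to zero. Thus

$$
\limsup_n\mathbb E(\Psi_n-c)\le(\Lambda+1/2)/\eta.\tag{7}
$$

*Step 3: Estimation error.* On $\Phi\times\{0,\dots,L\}$, define

$$
Y_n(\phi,\theta)=I\big(s_{n,\phi(a_n)}\ge\theta\big)-I(g_n\ge\theta),
$$

$$
\tilde R_n=\sum_{\tau\le n}\mu(1-\mu)^{n-\tau}\hat G_\tau,\qquad D_n=\sum_{\tau\le n}\mu(1-\mu)^{n-\tau}(Y_\tau-\hat G_\tau).
$$

By the definition of $\mathbf z_n$, the regret $r^k(\mathbf z_n;\phi,\theta)$ is the $(\phi,\theta)$ entry of $\tilde R_n+D_n+(1-\mu)^nY_1$.

The differences $Y_\tau-\hat G_\tau$ have conditional mean zero and absolute value at most $B$. The squares of their coefficients sum to at most $\mu$. Hoeffding's lemma gives $\mathbb E e^{\pm\eta D_n(\phi,\theta)}\le e^{1/2}$. Summing over coordinates and signs and applying Jensen's inequality,

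$$
\mathbb E\|D_n\|_\infty\le(\Lambda+\ln2+1/2)/\eta.\tag{8}
$$

*Step 4: All thresholds.* On every sample path, $\Theta$ is eventually a constant set $\Theta_\infty$. After the last reset, $R_{n+1}-\tilde R_n$ tends to zero on $\Phi\times\Theta_\infty'$.

Fix any threshold $\theta$. The whole sequence $(I(g_n\ge\theta))_{n\ge1}$ falls under one of three cases.

- It equals the sequence for some $\theta'\in\Theta_\infty'$. Then $\tilde R_n(\phi,\theta)=\tilde R_n(\phi,\theta')\le\Psi_{n+1}+o(1)$.
- It is identically 1. Then $\tilde R_n(\phi,\theta)=\tilde R_n(\phi,0)=-D_n(\phi,0)$, because $Y_n(\phi,0)=0$.
- It is identically 0. Then $\tilde R_n(\phi,\theta)=0$.

Consequently $\rho_\Phi^k(\mathbf z_n)\le\Psi_{n+1}+2\|D_n\|_\infty+o(1)$, where the last term is bounded and tends to zero on every path. Bounded convergence, (7) and (8) give the bound $(3\Lambda+3/2+2\ln2)/\eta\le3(\Lambda+1)/\eta$. ∎

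## Appendix C: Proof of Theorem IV.2

The *gain* of agent $k$ from a test at the profile $\mathbf a$ is

$$
I\big(g^k(\phi(a^k),\mathbf a^{-k})\ge\theta\big)-I\big(g^k(\mathbf a)\ge\theta\big).
$$

Give the tests nonnegative weights of total $T$. Suppose that at every profile the weighted gains, summed over agents, are at least $KT\beta$. Averaging over $\pi$ shows that the game forces regret $\beta$. All four constructions use this observation.

*Step 1: Part (i).* Set

$$
b^k=\big(\#\{l<k:a^l\le2\}+\#\{l\ne k:a^l=2\}\big)\bmod2 .
$$

This does not depend on $a^k$. Action 1 has grade 1, action 2 has grade $2b^k$, and all other actions have grade 0.

Give weight 2 to the tests $(1\to2,\ \theta=2)$ and $(2\to1,\ \theta=1)$. Give weight 1 to $(i\to1,\ \theta=1)$ for each $i\ge3$. The total weight is $A+2$. An agent playing 1, 2 or $i\ge3$ has weighted gain $2b^k$, $2(1-b^k)$ or 1, respectively.

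Suppose $m$ agents play 1 or 2. Such an agent gains 2 exactly when

$$
\#\{l<k:a^l\le2\}+\#\{l:a^l=2\}
$$

is odd. Over these agents, the first count runs through $0,\dots,m-1$ and the second is constant. The total gain is therefore at least $2\lfloor m/2\rfloor+K-m\ge K-1$.

*Step 2: Part (iii).* Treat actions 1, 2, 3 cyclically. Let $c^k$ be the most frequent of them among the agents other than $k$, with ties broken in a fixed order. Put $y^k=c^k+1$, cyclically. Action $i\le3$ has grade $y^k+I(i=y^k)$, and all other actions have grade 0. This game is symmetric.

For distinct $i,j\le3$, give weight 3 to the test $(i\to j,\ \theta=j+1)$. Its gain for an agent playing $i$ is $I(y^k=j)$. Give weight 1 to $(i\to1,\ \theta=1)$ for each $i\ge4$. The total weight is $A+15$. An agent playing $i\le3$ has weighted gain $3I(y^k\ne i)$, and every other agent has weighted gain 1.

Let $h_i$ be the number of agents playing $i\le3$, and put $m=h_1+h_2+h_3$. Let $c$ be the most frequent of these actions overall, with the same tie-breaking. Agents playing $c+2$ have $c^k=c$, so they all gain 3. Agents playing $c$ also gain 3 unless they have $c^k=c+2$, which requires $h_{c+2}\ge h_c-1$.

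In either case, at least $h_c-1\ge m/3-1$ agents gain 3. The total gain is at least $(m-3)+(K-m)=K-3$.

*Step 3: A lottery and a rounding lemma.* Put $\alpha=1-1/d$. Let $W_0=0$ and $W_i=\alpha^{d-i}$ for $1\le i\le d$. The weights $w_\theta=W_\theta-W_{\theta-1}$ are positive and sum to one.

Let $y\in\{1,\dots,d\}$ have the distribution $q$ given by $q(y\ge i)=\alpha^{i-1}$. Then, for every $i\in\{1,\dots,d\}$,

$$
\mathbb E_q[W_iI(i\le y)]=\alpha^{d-1},\qquad
\mathbb E_qW_y=\sum_\theta w_\theta\alpha^{\theta-1}=\alpha^{d-1}+\alpha^d.\tag{9}
$$

The next lemma is the Beck–Fiala argument [12] for variables with several values.

**Lemma C.1.** Consider finitely many variables with values in $\{1,\dots,d\}$, and finitely many sums. Each sum has at most one term for each variable, and that term is a function of the variable with values in $[0,1]$. If each variable occurs in at most $t$ sums, some assignment makes every sum differ by at most $t$ from its expectation when all variables have law $q$.

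*Proof.* Maintain a distribution for each variable, starting from $q$. Call a variable undecided if its distribution is not a point mass. Call a sum active if it contains more than $t$ undecided variables.

While undecided variables remain, double counting shows that they outnumber the active sums. The perturbations that keep each distribution normalized and within its current support form a linear space. Its dimension is at least the number of undecided variables. Some nonzero perturbation therefore preserves the expectations of all active sums. Follow it until a positive probability becomes zero, and repeat. The process ends because the supports shrink.

The expectation of a sum is unchanged while the sum is active. Afterwards at most $t$ of its terms change, each by at most 1 in total. ∎

*Step 4: Part (ii).* Treat all actions above $d$ as copies of action $d$, so that we may assume $A=d$. Introduce a variable $y^k(\mathbf a^{-k})$ for each agent and each profile of the others. Set

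$$
g^k(\mathbf a)=a^k\,I\big(a^k\le y^k(\mathbf a^{-k})\big).
$$

For $\theta\le d$, give weight $w_\theta$ to the test that always plays action $\theta$ and uses threshold $\theta$. Writing $y^k=y^k(\mathbf a^{-k})$, the weighted gain of agent $k$ is

$$
W_{y^k}-W_{a^k}I(a^k\le y^k)\in[0,1].
$$

By (9), its expectation under $q$ is $\alpha^d$, whatever $a^k$ is.

For each profile, form the sum of these gains over the agents. Each variable occurs in exactly $d$ sums. Lemma C.1 gives an assignment for which every sum is at least $K\alpha^d-d$.

*Step 5: Part (iv).* Here $d=L$. An action is a pair $(\ell,i)$, with a label $\ell\le K^2$ and $i\le d$. Let $M$ be a multiset of $K-1$ actions. Call $\ell$ *free* for $M$ if no action in $M$ has that label. Introduce a variable $y(\ell,M)$ for each such pair.

Against $M$, the action $(\ell,i)$ has grade $i\,I(i\le y(\ell,M))$ if $\ell$ is free, and grade 0 otherwise. This game is symmetric.

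Apply Lemma C.1 to two kinds of sums.

- For each multiset of $K$ actions, take $\sum_kW_{g^k(\mathbf a)}$, where $\mathbf a$ is any ordering of it. Only agents with a unique label contribute, and they involve distinct variables.
- For each $M$, take $\sum_{\ell\text{ free}}W_{y(\ell,M)}$.

Each variable occurs in $d$ sums of the first kind and one of the second. At least $K^2-K+1$ labels are free for each $M$, and $\alpha^{d-1}+\alpha^d\le1$. By (9), some assignment satisfies, for all $\mathbf a$ and $M$,

$$
\frac1K\sum_kW_{g^k(\mathbf a)}\le\alpha^{d-1}+\frac{d+1}K,\qquad
\frac1{K^2}\sum_{\ell\text{ free}}W_{y(\ell,M)}\ge\alpha^{d-1}+\alpha^d-\frac{K+d}{K^2}.
$$

Give weight $w_\theta/K^2$ to the test that always plays $(\ell,\theta)$ and uses threshold $\theta$. These weights sum to one. An agent facing $M$ has weighted gain

$$
\frac1{K^2}\sum_{\ell\text{ free}}W_{y(\ell,M)}-W_{g^k(\mathbf a)}.
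$$

Since $d\le K$, the average gain over the agents is at least $\alpha^d-(d+3)/K$ at every profile. ∎
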